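# Min-max metrics from Bregman divergences: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be four times differentiable on an open interval, with $f''>0$. Chen, Chen and Rao proved that the square root of the min-max Bregman divergence of two numbers is a metric if and only if $3(\log f'')''\ge((\log f'')')^2$. By a separate argument they proved that the capacity of two nonnegative densities, raised to the power $1/e$, is a metric. We give one short proof of both results. The triangle inequality comes from two applications of the Cauchy–Schwarz inequality and the comparison of a concave function with a secant line. The proof also applies to sums and integrals of a scalar divergence. This settles their conjecture for vectors and functions, and improves $1/e$ to the optimal exponent $1/2$.

**Key words.** Bregman divergence, metric, triangle inequality, capacity, Itakura–Saito distance

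**AMS subject classifications.** 26D10, 94A15

## 1. Introduction

A strictly convex function $f$ defines a measure of dissimilarity, its Bregman divergence [2]. The squared Euclidean distance, the Kullback–Leibler divergence and the Itakura–Saito distance all arise in this way. To use such a divergence where a metric is required, as in nearest neighbor search, one can symmetrize it and take a power. The difficulty is then the triangle inequality.

One way to symmetrize is to average the divergences from two points to their midpoint. For $f(x)=x\log x$ this gives the Jensen–Shannon divergence, whose square root is a metric [5]. Chen, Chen and Rao [3] characterized the functions $f$ with this property.

A second way is to take the radius $m_f(x,y)$ of the smallest Bregman ball containing both points. For the Kullback–Leibler divergence this radius is the capacity of a channel with two inputs. In [4], the same authors showed that, for four times differentiable $f$ with $f''>0$, the function $\sqrt{m_f}$ is a metric on numbers exactly when

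$$3(\log f'')''\ge\big((\log f'')'\big)^2. \tag{1.1}$$

They conjectured that (1.1) also suffices for vectors and functions, and they treated two cases: capacity with exponent $1/e$, and the Itakura–Saito distance with exponent $1/2$. More recently, Akopyan, Edelsbrunner, Virk and Wagner [1] proved the Kullback–Leibler case with exponent $1/2$ in dimension one, and left higher dimensions open.

The three results of [4] have three different proofs. The scalar theorem uses four-point rational interpolation, a count of zeros through a differential inequality, and a rescaling argument. Capacity requires bounds on the optimal weight and a further monotonicity analysis. The Itakura–Saito case uses Lagrange multipliers. Here a single inequality, (3.1), replaces all three arguments, and no optimal weight or center has to be located.

Several ideas are borrowed. Comparing $f$ with the extremal function $1/x$, and obtaining necessity by Taylor expansion, are due to [4]. Integrating against a kernel with two sign changes is a classical device of Karlin and Novikoff [6]. Passing to vectors through a coordinatewise inequality follows [4, 5]. What we add is the choice of weights in (3.1) and its proof for $1/x$. No result from these papers is assumed.

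Section 2 gives the definitions. Section 3 proves the characterization for numbers, with the Taylor expansion placed in the appendix. Section 4 treats vectors and functions.

## 2. Preliminaries and statement of the problem

We use the following notation:

- $\Omega$ is an open interval, and $f\in C^2(\Omega)$ satisfies $f''>0$;
- $w:=(f'')^{-1/3}$;
- $q:=1-p$ for $p\in[0,1]$;
- $[x,y]$ is the segment with endpoints $x,y$, in either order.

If $f$ is four times differentiable, then

$$w''=-\frac w9\Big(3(\log f'')''-\big((\log f'')'\big)^2\Big).$$

Thus **(1.1) says that $w$ is concave**.

**Definition 2.1.** The Bregman divergence is $B_f(x,\xi):=f(x)-f(\xi)-(x-\xi)f'(\xi)$. We put

$$m_f(p;x,y):=pf(x)+qf(y)-f(px+qy),\qquad m_f(x,y):=\max_{0\le p\le1}m_f(p;x,y).$$

The function $m_f(x,y)$ is symmetric and nonnegative, and by strict convexity it vanishes exactly when $x=y$. Only the triangle inequality for $\sqrt{m_f}$ is in question.

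### 2.1. The min-max interpretation

Expanding the definitions gives

$$pB_f(x,\xi)+qB_f(y,\xi)=m_f(p;x,y)+B_f(px+qy,\xi). \tag{2.1}$$

Hence $\max\{B_f(x,\xi),B_f(y,\xi)\}\ge m_f(x,y)$ for every $\xi$. If $x\ne y$, the maximizing $p$ is interior, and at $\xi=px+qy$ we have $0=\partial_pm_f(p;x,y)=B_f(x,\xi)-B_f(y,\xi)$. So equality is attained, and

$$m_f(x,y)=\min_\xi\max\{B_f(x,\xi),B_f(y,\xi)\}.$$

This identifies Definition 2.1 with the radius described in the introduction.

### 2.2. An integral formula

Taylor's formula gives $B_f(x,\xi)=\int_{[x,\xi]}|t-x|f''(t)\,dt$. Taking $\xi=px+qy$ in (2.1), we obtain

$$m_f(p;x,y)=\int_{[x,y]}\min\{p|t-x|,\ q|t-y|\}\,f''(t)\,dt. \tag{2.2}$$

The kernel is a tent of area $pq(x-y)^2/2$. In particular,

$$(x-y)^2\min_{[x,y]}f''\ \le\ 8\,m_f(x,y)\ \le\ (x-y)^2\max_{[x,y]}f''. \tag{2.3}$$

## 3. The min-max metric for numbers

**Lemma 3.1 (Necessary condition).** *If $f$ is four times differentiable and $\sqrt{m_f}$ is a metric, then (1.1) holds.*

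The proof is in Appendix A. For sufficiency, define

$$E_{\alpha\beta}(x,y):=\frac1{\beta-\alpha}\,m_f\Big(\frac{\alpha}{\alpha+\beta};x,y\Big),\qquad 0<\alpha<\beta.$$

We will show that concavity of $w$ implies

$$E_{\alpha\gamma}(x,z)\le E_{\alpha\beta}(x,y)+E_{\beta\gamma}(y,z)\qquad\text{for all }0<\alpha<\beta<\gamma\text{ and }x,y,z\in\Omega. \tag{3.1}$$

We abbreviate (3.1) as $E_3\le E_1+E_2$.

**Lemma 3.2 (The reciprocal).** *Inequality (3.1) holds for $f(t)=1/t$ on $(0,\infty)$.*

*Proof.* Here
$$m_f(p;x,y)=\frac{pq(x-y)^2}{xy(px+qy)}.$$
With $a=\alpha x$, $b=\beta y$, $c=\gamma z$, this gives

$$ab(a+b)\,E_1=\frac{(x-y)^2}{\alpha^{-2}-\beta^{-2}},\qquad \frac{a+b}{ab}\,E_1=\frac{(x^{-1}-y^{-1})^2}{\beta^2-\alpha^2},$$

and likewise for $E_2$ and $E_3$. The Cauchy–Schwarz inequality $\frac{(u+v)^2}{U+V}\le\frac{u^2}{U}+\frac{v^2}{V}$, valid for $U,V>0$, applies to both forms:

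$$ac(a+c)\,E_3\le ab(a+b)\,E_1+bc(b+c)\,E_2,$$

$$\frac{a+c}{ac}\,E_3\le\frac{a+b}{ab}\,E_1+\frac{b+c}{bc}\,E_2.$$

Add $abc(a+b+c)$ times the second inequality to the first. The coefficient of $E_1$ becomes

$$(a+b)\big(ab+c(a+b+c)\big)=(a+b)(b+c)(c+a).$$

By symmetry, $E_2$ and $E_3$ receive the same positive coefficient, and we divide by it. ∎

**Lemma 3.3 (Comparison).** *Inequality (3.1) holds whenever $w$ is concave.*

*Proof.* After the reflection $t\mapsto-t$, if necessary, we have $x\le z$. The position of $y$ is arbitrary. Put $A=\beta^2-\alpha^2$ and $C=\gamma^2-\beta^2$. By (2.2), $E_i=\int k_if''$, where

$$k_1=\frac{\min\{\alpha|t-x|,\beta|t-y|\}}{A},\quad k_2=\frac{\min\{\beta|t-y|,\gamma|t-z|\}}{C},\quad k_3=\frac{\min\{\alpha|t-x|,\gamma|t-z|\}}{A+C}$$

on $[x,y]$, $[y,z]$, $[x,z]$ respectively, and each $k_i$ is zero elsewhere. With $K=k_1+k_2-k_3$, we must prove $\int Kw^{-3}\ge0$.

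We first show that $N=\{K<0\}$ is an interval. Clearly $N\subset(x,z)$. Let $\varphi(t)=\beta\max\{(y-t)/A,\ (t-y)/C\}$. For $x<t<z$,

$$k_1(t)+k_2(t)=\begin{cases}\min\{\varphi(t),\ \alpha(t-x)/A\},&t\le y,\\[2pt] \min\{\varphi(t),\ \gamma(z-t)/C\},&t\ge y.\end{cases}$$

Both $\alpha(t-x)/A$ and $\gamma(z-t)/C$ are at least $k_3(t)$. Therefore $N=\{t\in(x,z):\varphi(t)<k_3(t)\}$. This is an open interval, because $\varphi$ is convex and $k_3$ is concave on $(x,z)$.

If $N$ is empty, we are done. Otherwise let $\ell$ be the affine function that agrees with $w$ at the two endpoints of $N$. Since $w$ is positive and concave, we have $0<\ell\le w$ on $N$ and $\ell\ge w>0$ on $\Omega\setminus N$. Thus $Kw^{-3}\ge K\ell^{-3}$ on all of $\Omega$, and it suffices to prove $\int K\ell^{-3}\ge0$.

If $\ell$ has slope $\sigma\ne0$, then $(1/\ell)''=2\sigma^2\ell^{-3}$. So $2\sigma^2\int K\ell^{-3}$ equals $E_1+E_2-E_3$ computed for the function $1/\ell$. Since $\ell$ is affine, this is nonnegative by Lemma 3.2 at the points $\ell(x),\ell(y),\ell(z)$. If $\sigma=0$, apply the same reasoning to $\ell(t)+\varepsilon t$ and let $\varepsilon\to0$. ∎

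**Theorem 3.4.** *Let $f\in C^2(\Omega)$ with $f''>0$. If $(f'')^{-1/3}$ is concave, then $\sqrt{m_f}$ is a metric on $\Omega$. If $f$ is four times differentiable, then $\sqrt{m_f}$ is a metric if and only if (1.1) holds.*

*Proof.* Suppose $w$ is concave. Given $r,s>0$ and $0<p<1$, put

$$\beta=\frac{sp+rq}{r+s},\qquad p_1=\frac{p}{p+\beta},\qquad p_2=\frac{\beta}{\beta+q}.$$

Then, for all $x,y,z\in\Omega$,

$$m_f(p;x,z)\le\frac{r+s}{r}\,m_f(p_1;x,y)+\frac{r+s}{s}\,m_f(p_2;y,z). \tag{3.2}$$

Indeed, for $p<q$ this is (3.1) with $\alpha=p$ and $\gamma=q$, multiplied by $q-p$. Exchanging $(x,p,r)$ with $(z,q,s)$ leaves (3.2) unchanged, which covers $p>q$. The case $p=q$ follows by continuity.

The triangle inequality is trivial if $y=x$ or $y=z$. Otherwise take $r=\sqrt{m_f(x,y)}$ and $s=\sqrt{m_f(y,z)}$. The right side of (3.2) is then at most $(r+s)r+(r+s)s=(r+s)^2$. Maximizing over $p$ gives $\sqrt{m_f(x,z)}\le r+s$.

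The converse is Lemma 3.1. ∎

## 4. Vectors and functions: capacity and the Itakura–Saito distance

Let $I$ consist of $\Omega$ and those finite endpoints at which $f$ has a finite limit, and extend $f$ continuously to $I$. For measurable $I$-valued functions $x,y$ on a measure space $(X,\mu)$, define

$$M_f(x,y):=\sup_{0<p<1}\int_X m_f(p;x,y)\,d\mu\ \in[0,\infty].$$

One value of $p$ must serve all coordinates. If $X=\{1,\dots,n\}$ has masses $a_i>0$ and $x,y\in\Omega^n$, the argument of Section 2.1, summed over coordinates, gives

$$M_f(x,y)=\min_{\xi\in\Omega^n}\max\Big\{\sum_i a_iB_f(x_i,\xi_i),\ \sum_i a_iB_f(y_i,\xi_i)\Big\}.$$

This is the quantity in the conjecture of [4].

**Theorem 4.1.** *Let $f\in C^2(\Omega)$ with $f''>0$ and $(f'')^{-1/3}$ concave. Then*

$$\sqrt{M_f(x,z)}\le\sqrt{M_f(x,y)}+\sqrt{M_f(y,z)}$$

*for all measurable $x,y,z:X\to I$. Hence $\sqrt{M_f}$ is a metric on any family on which it is finite, when functions equal almost everywhere are identified.*

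*Proof.* The function $M_f$ is symmetric, and by strict convexity it vanishes exactly when its arguments agree almost everywhere. So we may assume that $r=\sqrt{M_f(x,y)}$ and $s=\sqrt{M_f(y,z)}$ are positive and finite.

By continuity, (3.2) holds on $I$. Its weights $p_1,p_2$ depend only on $p,r,s$, so we can integrate it:

$$\int_X m_f(p;x,z)\,d\mu\le\frac{r+s}{r}\,r^2+\frac{r+s}{s}\,s^2=(r+s)^2.$$

Now take the supremum over $p$. ∎

For four times differentiable $f$, condition (1.1) is also necessary for $\sqrt{M_f}$ to be a metric on $\Omega^n$. To see this, restrict to vectors that differ only in the first coordinate and use Lemma 3.1.

### 4.1. Capacity, $f(t)=t\log t$

For $x,y\in L^1_+(\mu)$, the functional $M_f$ is the capacity

$$M(x,y)=\sup_{0<p<1}\int_X\Big(px\log\frac{x}{px+qy}+qy\log\frac{y}{px+qy}\Big)\,d\mu.$$

**Corollary 4.2.** *For $0<\theta\le1/2$, the function $M^\theta$ is a metric on $L^1_+(\mu)$. In particular, $M^{1/e}$ is a metric.*

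*Proof.* The integrand is at most $px\log(1/p)+qy\log(1/q)\le(x+y)/e$, so $M$ is finite. Since $w(t)=t^{1/3}$ is concave, $\sqrt M$ is a metric by Theorem 4.1. Finally, $t\mapsto t^{2\theta}$ is increasing and subadditive on $[0,\infty)$. ∎

**Remark 4.3.** No exponent $\theta>1/2$ works, even for the probability vectors $(t,1-t)$. On these, $M$ equals $m_g$ with $g(t)=t\log t+(1-t)\log(1-t)$. Apply the triangle inequality to $\frac12-h,\frac12,\frac12+h$ and let $h\to0$. By (2.3), we get $2^{2\theta}\le2$.

### 4.2. The min-max Itakura–Saito distance, $f(t)=-\log t$

**Corollary 4.4.** *For $a_1,\dots,a_n>0$, the square root of*

$$\max_{0\le p\le1}\sum_{i=1}^na_i\big(\log(px_i+qy_i)-p\log x_i-q\log y_i\big)$$

*is a metric on $(0,\infty)^n$.*

*Proof.* The function $w(t)=t^{2/3}$ is concave, so Theorem 4.1 applies. ∎

## Appendix A. Proof of the necessary condition

Suppose $\sqrt{m_f}$ is a metric, and let $a<b$ in $\Omega$. Subdivide $[a,b]$, apply the triangle inequality, and use the upper bound in (2.3) on each piece. As the mesh tends to zero, we obtain

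$$8\,m_f(a,b)\le\Big(\int_a^b\sqrt{f''(t)}\,dt\Big)^2. \tag{A.1}$$

Fix a point of $\Omega$ and translate it to $0$. Neither (A.1) nor (1.1) changes if we add an affine function to $f$ or multiply $f$ by a positive constant. So we may assume $f(0)=f'(0)=0$ and $f''(0)=1$. Put $u=f'''(0)$ and $v=f''''(0)$. Condition (1.1) at $0$ reads $3v\ge4u^2$, and

$$f(t)=\frac{t^2}2+\frac{ut^3}6+\frac{vt^4}{24}+o(t^4),\qquad \sqrt{f''(t)}=1+\frac{ut}2+\Big(\frac v4-\frac{u^2}8\Big)t^2+o(t^2).$$

The number $m_f(-h,h)$ is the largest gap between $f$ and its chord over $[-h,h]$. Evaluating the gap at $t=uh^2/6$, for small $h>0$, gives

$$8\,m_f(-h,h)\ge8\Big(\frac{f(h)+f(-h)}2+t\,\frac{f(h)-f(-h)}{2h}-f(t)\Big)=4h^2+\Big(\frac v3+\frac{u^2}9\Big)h^4+o(h^4).$$

On the other hand,

$$\Big(\int_{-h}^h\sqrt{f''(t)}\,dt\Big)^2=4h^2+\Big(\frac{2v}3-\frac{u^2}3\Big)h^4+o(h^4).$$

Comparing the coefficients of $h^4$ in (A.1) yields $3v\ge4u^2$. ∎

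## References

[1] A. Akopyan, H. Edelsbrunner, Ž. Virk and H. Wagner, *Tight bounds between the Jensen–Shannon divergence and the minmax divergence*, Entropy, 27(8), 854, 2025.

[2] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., 7(3), 200–217, 1967.

[3] P. Chen, Y. Chen and M. Rao, *Metrics defined by Bregman divergences*, Commun. Math. Sci., 6(4), 915–926, 2008.

[4] P. Chen, Y. Chen and M. Rao, *Metrics defined by Bregman divergences: Part 2*, Commun. Math. Sci., 6(4), 927–948, 2008.

[5] D. M. Endres and J. E. Schindelin, *A new metric for probability distributions*, IEEE Trans. Inform. Theory, 49(7), 1858–1860, 2003.

[6] S. Karlin and A. Novikoff, *Generalized convex inequalities*, Pacific J. Math., 13, 1251–1279, 1963.
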